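# A Short Proof of Asymptotic Normality for Weighted Estimators with Clustered Interference

Claude

*Autonomous unpublished manuscript*

**Summary.** Inference with inverse probability weights is delicate because a small error in a propensity score can be a large error in its reciprocal. Barkley et al. (2017) proposed weighted estimators of policy effects under clustered interference. They obtained consistency, asymptotic Normality and a consistent sandwich variance estimator by appeal to general estimating equation theory. In this paper a direct proof of their result is given. It rests on one inequality: each derivative of the mixed effects logistic propensity score is bounded by a multiple of the propensity score itself. All of the estimating equations are then nearly linear on a small ball about the true parameter, and a single contraction yields the three conclusions together. Mean outcomes, overall effects, spillover effects and the sub-sampled estimators are covered at once. Only second moments are required. Outcomes, covariates, weights and the parameter space may all be unbounded.

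**Key words:** Causal inference; Contraction mapping; Interference; Inverse probability-weight; Propensity score; Sandwich variance.

## 1. Introduction

Estimating the effect of a vaccination policy from observational data requires accounting both for self-selection and for interference, i.e., the effect of one person's treatment on another person's outcome (Cox, 1958). When interference is confined to clusters (Sobel, 2006), each cluster can be weighted by the inverse probability of its treatment vector (Tchetgen Tchetgen and VanderWeele, 2012; Perez-Heydrich et al., 2014). Barkley et al. (2017) extended such inverse probability-weighted (IPW) estimators to policies that retain the within-cluster dependence of treatment. Their main result is that the estimators are consistent and asymptotically Normal, with a variance that the empirical sandwich estimates consistently.

Their argument checks that a stack of estimating functions has mean zero and then cites Stefanski and Boos (2002). Kilpatrick and Hudgens (2021) proceed in the same way for the g-formula. Papadogeorgou et al. (2017) give explicit conditions for related IPW estimators, including bounded outcomes, propensity scores bounded away from zero, and consistency of the fitted treatment model. One difficulty with this route is that most of the work lies behind the citation. Written out, it calls for a consistency proof for the whole stack, a Taylor expansion, and uniform laws of large numbers for the two factors of the sandwich. Integrable envelopes for the weights must also be found, and these need not exist even when the result is true (Appendix B.3).

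In this paper those steps are replaced by one inequality and one contraction. The inequality shows that, on a ball slightly wider than the sampling error, all propensity scores in the sample have uniformly small *relative* error. The weighted equations can therefore be solved using the law of large numbers and the central limit theorem at the true parameter alone.

The tools have precedents. Solving estimating equations by local inversion goes back to Foutz (1977) and Yuan and Jennrich (1998). Relative derivative bounds for ordinary logistic regression are due to Bach (2010). The closest earlier argument is that of Kuchibhotla (2018), who combines such bounds with a contraction and the largest covariate norm in generalized linear models. The bound on that norm is familiar from Owen (1990). The contribution here is to obtain a relative bound for the integrated likelihood, including its variance parameter, and to use it for every row of the IPW stack simultaneously.

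The paper is arranged as follows. Sections 2–4 recall the setting of Barkley et al. (2017). Section 5 defines the estimators and states the theorem, and Section 6 contains a discussion. The theorem is proved in Appendix A. Appendix B proves the properties of the treatment model that the original argument takes for granted.

## 2. Counterfactuals and Interference

A cluster has $N$ members, with covariates $L=(L_1,\dots,L_N)$, treatments $A\in\mathcal A(N)=\{0,1\}^N$ and outcomes $Y=(Y_1,\dots,Y_N)$. Interference may occur within clusters but not between them. Thus each $a\in\mathcal A(N)$ has a potential outcome vector $Y(a)$, and $Y=Y(A)$. Write $f(a)=\sum_j a_j$ and $\mathcal A(n,s)=\{a\in\mathcal A(n):f(a)=s\}$.

Let $\overline Y(a)$ be the cluster average of $Y(a)$. For $t=0,1$, let $\overline Y_t(a)$ be the average over members with $a_j=t$, taken to be zero if there are none. The symbol $V(a)$ stands for any of these three summaries, and $V=V(A)$.

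## 3. Estimands

Policy $\alpha\in(0,1)$ has expected treatment coverage $\alpha$ and gives a cluster of size $n$ the treatment vector $a$ with probability $\omega(a,n,\alpha)$. Every target estimand has the form

$$
\lambda=\mathbb E\sum_{a\in\mathcal A(N)}V(a)\,w(a,N).
$$

The choice $w(a,n)=\omega(a,n,\alpha)$ gives the mean outcomes $\mu(\alpha)$ and $\mu_t(\alpha)$. The choice $w(a,n)=\omega(a,n,\alpha)-\omega(a,n,\alpha')$ gives the overall effect $\mathrm{OE}(\alpha,\alpha')$ and the spillover effects $\mathrm{SE}_t(\alpha,\alpha')$. Any finite collection of policies and targets is considered jointly below.

## 4. Identifiability

The observations $O_i=(N_i,L_i,A_i,Y_i)$, $i=1,\dots,M$, are independent and identically distributed, and $Y(a)\perp A\mid L,N$ for each $a$. Put $X_j=(1,L_j^\top)^\top$, $\beta=(\beta_0,\beta_1^\top)^\top$, $\nu=(\beta,\sigma)$ and $\pi(x)=(1+e^{-x})^{-1}$. The model for the cluster propensity score $\Pr(A=a\mid L,N)$ is

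$$
p_\nu(a)=\mathbb E_Z\prod_{j=1}^N\pi_j^{a_j}(1-\pi_j)^{1-a_j},\qquad \pi_j=\pi(X_j^\top\beta+\sigma Z),\tag{1}
$$

where $\mathbb E_Z$ integrates over a standard Normal $Z$ with $(L,N)$ held fixed. The model is assumed correct, and true parameter values are marked with a star where needed. Positivity follows from (1).

A policy changes only the intercept. It leaves the distribution of $(L,N)$ alone and replaces $\nu$ by $\nu_\alpha=(\gamma_{0\alpha},\beta_1,\sigma)$, where $\gamma_{0\alpha}$ solves

$$
\mathbb E\Big\{N^{-1}\sum_{j=1}^N\mathbb E_Z\,\pi(\gamma_{0\alpha}+\beta_1^\top L_j+\sigma Z)\Big\}=\alpha .\tag{2}
$$

The left side increases continuously and strictly from 0 to 1 in $\gamma_{0\alpha}$, so the solution is unique. Then $\omega(a,n,\alpha)=\mathbb E\{p_{\nu_\alpha}(a)\mid N=n\}$. As in Barkley et al. (2017), the labeling of cluster members is taken to be uninformative. That is, for $a\in\mathcal A(n,s)$,

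$$
\omega(a,n,\alpha)=\binom ns^{-1}\omega(s,n,\alpha),
$$

where $\omega(s,n,\alpha)$ is the total probability of $\mathcal A(n,s)$.

## 5. Inference

For each $(s,n,\alpha)$ with $\Pr(N=n)>0$, fix a nonempty set $\mathcal S\subseteq\mathcal A(n,s)$. Taking $\mathcal S=\mathcal A(n,s)$ gives the exact estimators. Taking $\mathcal S$ to be a sample of $k$ vectors gives the sub-sampled estimators, and $k$ may vary with $(s,n,\alpha)$. Such samples are drawn independently of the data and are conditioned on throughout.

Let $\theta$ list $\nu$, the intercepts $\gamma_{0\alpha}$, the probabilities $\omega(s,n,\alpha)$ and the targets $\lambda$, in that order. Let $\psi(O;\theta)$ stack the corresponding estimating functions

$$
\begin{aligned}
\psi_\nu&=\partial\log p_\nu(A)/\partial\nu,\\
\psi_{\gamma_{0\alpha}}&=\sum_{a\in\mathcal A(N)}N^{-1}f(a)\,p_{\nu_\alpha}(a)-\alpha,\\
\psi_{\omega(s,n,\alpha)}&=I(N=n)\Big\{\binom ns|\mathcal S|^{-1}\sum_{a\in\mathcal S}p_{\nu_\alpha}(a)-\omega(s,n,\alpha)\Big\},\\
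\psi_\lambda&=V\,w(A,N)/p_\nu(A)-\lambda .
\end{aligned}\tag{3}
$$

The second row is the quantity in braces in (2), minus $\alpha$. The coordinate $\omega(n,n,\alpha)$ may either be retained or be replaced by one minus the sum of the others. Both conventions appear in Barkley et al. (2017), and under both $w$ is an affine function of $\theta$.

Write $\mathbb P_M$ for the average over the sampled clusters. The estimator $\hat\theta$ takes $\hat\nu$ to be the global maximizer of $\mathbb P_M\log p_\nu(A)$ over all $\beta$ and all $\sigma\ge0$. The remaining rows of $\mathbb P_M\psi=0$ are then solved in order. In particular, $\hat\lambda=\mathbb P_M\{V\hat w(A,N)/p_{\hat\nu}(A)\}$ is the IPW estimator. With $\dot\psi=\partial\psi/\partial\theta^\top$, define

$$
U=-\mathbb E\dot\psi(O;\theta^*),\qquad W=\mathbb E\psi(O;\theta^*)^{\otimes2},\qquad \Sigma=U^{-1}WU^{-\top}.
$$

Let $U_M(\theta)=-\mathbb P_M\dot\psi(O;\theta)$ and $W_M(\theta)=\mathbb P_M\psi(O;\theta)^{\otimes2}$. The empirical sandwich estimator $\widehat\Sigma$ replaces $U$ and $W$ in $\Sigma$ by $U_M(\hat\theta)$ and $W_M(\hat\theta)$.

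The regularity conditions are as follows.

**(C1)** The cluster size is bounded, $\mathbb E\sum_j|X_j|^2<\infty$, and $\mathbb E[\{V/p_{\nu^*}(A)\}^2]<\infty$ for each summary $V$ in use.

**(C2)** The true $\sigma^*$ is positive, $\mathbb E\sum_jX_jX_j^\top$ is nonsingular, and $\Pr(N\ge2)>0$.

**Theorem.** *Under the assumptions of Sections 2–4, (C1) and (C2), the matrices $U$ and $W$ are finite and $U$ is nonsingular. With probability tending to one, $\hat\theta$ exists and is unique. Moreover, $\hat\theta\xrightarrow{p}\theta^*$,*

$$
\sqrt M(\hat\theta-\theta^*)=U^{-1}\sqrt M\,\mathbb P_M\psi(O;\theta^*)+o_p(1)\xrightarrow{d}N(0,\Sigma),
\qquad\text{and}\qquad \widehat\Sigma\xrightarrow{p}\Sigma .
$$

Barkley et al. (2017) assume a bounded cluster size and list no other regularity conditions, but their statement presupposes that $W$ is finite and $U$ invertible. The outcome condition in (C1) says precisely that the entry of $W$ for a mean outcome is finite. The matrix $U$ is singular if either of the first two parts of (C2) fails, and without the third there is no interference. The only remaining condition is finite covariate variance, which is itself necessary for finite $W$ when $\beta_1^*=0$ (Appendix B.3).

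Wald intervals thus have asymptotically nominal coverage for each target whose asymptotic variance is positive. This also holds unconditionally, since the sets $\mathcal S$ have finitely many possible values. The extreme policies $\alpha\in\{0,1\}$ are covered by deleting their $\gamma$ and $\omega$ rows, as their treatment probabilities are known.

## 6. Discussion

The simplification comes from the choice of neighborhood. On a fixed neighborhood of $\theta^*$, the weights can vary by a factor exponential in the covariates, and a general theorem must control that factor in expectation. On the shrinking ball of Appendix A, the factor tends to one for all sampled clusters at once. No uniform law of large numbers for the weighted equations is then needed, nor any preliminary consistency proof for the intercepts, probabilities or targets. The bound that solves the equations also proves consistency of the sandwich.

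Appendix A uses only (C1) and nonsingularity of the Fisher information, and it delivers the theorem for a root of the stacked equations. Appendix B derives that nonsingularity from (C2) and shows that the root is the estimator based on the global maximum of the likelihood. As in the original result, the treatment model must be correct and the integrals in (1) are treated as exact. Growing cluster sizes are not addressed.

# Appendices

## Appendix A. Large-sample theory

Below, $|\cdot|$ is the Euclidean or operator norm, and $\partial^r$ is any partial derivative of order $r$ in the parameters. The constant $C$ may change from line to line but does not depend on the data or on $M$. Define

$$
R=\sum_{j=1}^N|X_j|,\qquad G=R+\sum_V|V|/p_{\nu^*}(A),
$$

where the last sum is over the summaries in use. Then $1\le R\le G$, and $\mathbb EG^2<\infty$ by (C1).

### A.1. A relative bound

For all $a$, all $\beta$, $|\sigma|\le\sigma^*+1$ and $r\le3$,

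$$
|\partial^rp_\nu(a)|\le CR^r\,p_\nu(a).\tag{4}
$$

To see this, let $q$ be the product in (1), viewed as a function of the linear predictors $\eta_j=X_j^\top\beta$. Since

$$
\partial q/\partial\eta_j=(a_j-\pi_j)q,\qquad \partial\pi_j/\partial\eta_j=\pi_j(1-\pi_j),
$$

each $\eta$-derivative of $q$ is $q$ times a polynomial in $\pi_1,\dots,\pi_N\in[0,1]$. It is therefore at most $Cq$ in absolute value, and integration over $Z$ gives the same bound for $p_\nu$. By the chain rule, each $\beta$-derivative contributes a factor of at most $R$. Derivatives in $\sigma$ reduce to $\eta$-derivatives, because Gaussian integration by parts gives

$$
\partial p_\nu/\partial\sigma=\mathbb E_Z(ZDq)=\sigma\,\mathbb E_Z(D^2q)=\sigma D^2p_\nu,\qquad D=\textstyle\sum_j\partial/\partial\eta_j .
$$

This proves (4). On the same range of $\nu$, the chain rule and the mean value theorem now give, for $1\le r\le3$,

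$$
|\partial^r\log p_\nu|\le CR^r,\qquad |\partial^r(1/p_\nu)|\le CR^r/p_\nu,\qquad 1/p_\nu\le e^{CR|\nu-\nu^*|}/p_{\nu^*}.\tag{5}
$$

It follows that

$$
|\partial^r\psi(O;\theta)|\le CR^rG\quad(r=0,1,2)\qquad\text{whenever }R\,|\theta-\theta^*|\le1.\tag{6}
$$

Indeed, the order-$r$ derivatives of the four rows of (3) are bounded by constant multiples of $R^{r+1}$, $R^r$, $R^r$ and $R^r\{1+|V|/p_{\nu^*}(A)\}$, respectively. In particular, $U$ and $W$ are finite.

### A.2. The equations at the true parameter

Differentiating the finite sum $\sum_ap_\nu(a)=1$ once and twice at $\nu^*$ gives $\mathbb E\psi_\nu=0$ and $-\mathbb E(\partial\psi_\nu/\partial\nu^\top)=J$, where $J=\mathbb E\psi_\nu^{\otimes2}$ is the Fisher information. The $\gamma$ rows have mean zero by (2). The $\omega$ rows have mean zero because every $a\in\mathcal S$ has probability $\binom ns^{-1}\omega(s,n,\alpha)$. For the target rows, exchangeability gives the usual weighting identity, as in Barkley et al. (2017):

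$$
\mathbb E\frac{Vw(A,N)}{p_{\nu^*}(A)}
=\mathbb E\sum_aV(a)w(a,N)\frac{I(A=a)}{p_{\nu^*}(a)}
=\mathbb E\sum_aV(a)w(a,N)=\lambda^*.
$$

The same identity with $|V|$ and $|w|$ justifies the integrability. Hence $\mathbb E\psi(O;\theta^*)=0$.

The matrix $U$ is block lower triangular. Its first diagonal block is $J$, which is nonsingular by Appendix B.1. Its other diagonal entries are $-\mathbb E\{N^{-1}\sum_j\mathbb E_Z\pi_j(1-\pi_j)\}$ evaluated at $\nu^*_\alpha$, then $\Pr(N=n)$, and then $1$. None is zero, so $U$ is nonsingular.

### A.3. Solving the equations

Let $R_{\max}=\max_{i\le M}R_i$. For every $c>0$,

$$
\Pr(R_{\max}>c\sqrt M)\le M\Pr(R>c\sqrt M)\le c^{-2}\,\mathbb E\{R^2I(R>c\sqrt M)\}\to0 .
$$

Thus $\varepsilon=(R_{\max}/\sqrt M)^{1/2}\xrightarrow{p}0$. Let $B$ be the closed ball about $\theta^*$ of radius

$$
\rho=\frac{\varepsilon}{R_{\max}}=\frac1{\varepsilon\sqrt M}.
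$$

The first expression shows that $R_i|\theta-\theta^*|\le\varepsilon$ for all $\theta\in B$ and all $i$. So, once $\varepsilon\le1$, (6) and the mean value theorem give

$$
|\psi(O_i;\theta)-\psi(O_i;\theta^*)|\le C\varepsilon G_i,\qquad
|\dot\psi(O_i;\theta)-\dot\psi(O_i;\theta^*)|\le C\varepsilon G_i^2
$$

throughout $B$. Since also $|\psi(O_i;\theta)|\le CG_i$, both $U_M(\theta)$ and $W_M(\theta)$ lie within $C\varepsilon\,\mathbb P_MG^2=o_p(1)$ of their values at $\theta^*$. The law of large numbers at $\theta^*$ yields

$$
\sup_{\theta\in B}\big\{|U_M(\theta)-U|+|W_M(\theta)-W|\big\}\xrightarrow{p}0.\tag{7}
$$

Now consider the map

$$
T(\theta)=\theta+U^{-1}\mathbb P_M\psi(O;\theta),
$$

whose fixed points are the roots of $\mathbb P_M\psi$. Its derivative is $U^{-1}\{U-U_M(\theta)\}$, so by (7) its Lipschitz constant $\kappa$ on $B$ is $o_p(1)$. It moves the center of $B$ by $\Delta=U^{-1}\mathbb P_M\psi(O;\theta^*)$. By the central limit theorem, $\sqrt M\Delta\xrightarrow{d}N(0,\Sigma)$. The second expression for $\rho$ then shows that $|\Delta|/\rho=\varepsilon\sqrt M|\Delta|\xrightarrow{p}0$.

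With probability tending to one, therefore, $\kappa\le1/2$ and $|\Delta|\le\rho/2$. On this event $T$ is a contraction of $B$ into itself and has a fixed point $\tilde\theta\in B$, which satisfies

$$
|\tilde\theta-\theta^*-\Delta|=|T(\tilde\theta)-T(\theta^*)|\le\kappa|\tilde\theta-\theta^*| .
$$

Hence $|\tilde\theta-\theta^*|\le2|\Delta|$, and so $\tilde\theta-\theta^*=\Delta+o_p(M^{-1/2})$. Because $\tilde\theta\in B$, (7) also shows that the sandwich evaluated at $\tilde\theta$ converges in probability to $\Sigma$. All three limits in the theorem thus hold for $\tilde\theta$.

Finally, with probability tending to one, the first block $\tilde\nu$ is the unique maximizer of the likelihood (Appendix B.2) and every possible cluster size has been observed. Given $\nu$, the remaining equations then have only one solution: each $\gamma$ equation is strictly increasing in its intercept, and the $\omega$ and $\lambda$ equations are solved explicitly. Hence $\hat\theta=\tilde\theta$ with probability tending to one, which proves the theorem. ∎

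## Appendix B. The treatment model

### B.1. Identifiability and information

Under (C2), $\nu^*$ is identifiable and $J$ is nonsingular. Both facts follow from one single-crossing comparison, a device found in Karlin and Novikoff (1963). Identifiability in more general binary random effects models is studied by Butler and Louis (1997).

Let $h=(h_\beta,h_\sigma)$ and $\pi_j(z)=\pi(X_j^\top\beta^*+\sigma^*z)$. It must be shown that $h=0$ in each of two cases.

1. Suppose $p_\nu=p_{\nu^*}$ almost surely, where $\nu=\nu^*+h$ has $\sigma\ge0$. Put $\bar\pi_j(z)=\pi(X_j^\top\beta+\sigma z)$ and $d_j=\bar\pi_j-\pi_j$.
2. Suppose $h^\top Jh=0$. By positivity, the derivative of every $p_\nu(a)$ at $\nu^*$ along $h$ then vanishes almost surely. Put $\bar\pi_j=\pi_j$ and $d_j(z)=\pi_j(z)\{1-\pi_j(z)\}(X_j^\top h_\beta+h_\sigma z)$.

In both cases $d_j(z)$ has the sign of $X_j^\top h_\beta+h_\sigma z$. The probabilities of $\{A_j=1\}$ and, when $N\ge2$, of $\{A_1=A_2=1\}$ give

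$$
\mathbb E_Zd_j=0,\qquad \mathbb E_Z(d_1\bar\pi_2+d_2\pi_1)=0\quad\text{almost surely.}\tag{8}
$$

If $h_\sigma\ne0$, then $h_\sigma d_j(z)$ has the sign of $z-z_j$ for some $z_j$. Since $\bar\pi_2$ is nondecreasing and $\pi_1$ is strictly increasing,

$$
h_\sigma\,\mathbb E_Z\big[d_1\{\bar\pi_2-\bar\pi_2(z_1)\}+d_2\{\pi_1-\pi_1(z_2)\}\big]>0
$$

whenever $N\ge2$, contradicting (8). So $h_\sigma=0$. Each $d_j$ now has constant sign and mean zero, whence $X_j^\top h_\beta=0$ for all $j$ almost surely. The rank condition gives $h_\beta=0$.

### B.2. The root maximizes the likelihood

*Near the truth.* By (5), the Hessian of $\log p_\nu(A)$ differs from its value at $\nu^*$ by at most $CR^2\min(1,R\delta)$ when $|\nu-\nu^*|<\delta\le1$. The mean of this bound tends to zero with $\delta$, by dominated convergence. Fix $\delta<\min(1,\sigma^*)$ for which the mean is below the least eigenvalue of $J$. By the law of large numbers, with probability tending to one the log likelihood is strictly concave on $\mathcal D=\{\nu:|\nu-\nu^*|<\delta\}$. Its stationary point $\tilde\nu$, which is consistent by Appendix A.3, is then its unique maximizer on $\mathcal D$.

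*Away from the truth.* The covering argument of Wald (1949) applies once the parameter space is made compact. Let $e_1,e_2,\dots$ be standard logistic variables, independent of each other and of $(Z,L,N)$, and put $Q_j=(X_j,Z,e_j)$. For a unit vector $\xi=(\beta,\sigma,\tau)$ with $\sigma,\tau\ge0$, and for $u\ge0$, define

$$
g_{\xi,u}(a)=\Pr\big\{(2a_j-1)\,\xi^\top Q_j\ge-u|Q_j|\ \text{ for all }j\ \big|\ L,N\big\}.
$$

If $\tau>0$, then $g_{\xi,0}=p_\nu$ with $\nu=(\beta,\sigma)/\tau$, and every $\nu$ arises in this way. Also $g_{\xi',0}\le g_{\xi,u}$ when $|\xi'-\xi|\le u$, and $g_{\xi,u}\downarrow g_{\xi,0}$ as $u\downarrow0$.

Let $K$ be the compact set of those $\xi$ that do not represent a point of $\mathcal D$. For each $\xi\in K$,

$$
\mathbb E\log g_{\xi,0}(A)<\mathbb E\log p_{\nu^*}(A).\tag{9}
$$

The right side is finite, being minus a conditional entropy on boundedly many points. For $\tau>0$, (9) follows from Jensen's inequality and Appendix B.1. For $\tau=0$ the left side is $-\infty$, because with positive probability some treatment vector has $g_{\xi,0}(a)=0$, whereas $p_{\nu^*}(a)>0$ always. There are two cases.

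- If $\sigma>0$, take two members of a cluster with $X_j^\top\beta\le X_l^\top\beta$. The pattern $a_j=1$, $a_l=0$ requires $-X_j^\top\beta\le\sigma Z\le-X_l^\top\beta$, which is a null event.
- If $\sigma=0$, then $\beta\ne0$. By the rank condition, with positive probability some $X_j^\top\beta\neq0$, and this excludes one value of $a_j$.

Since $\log g_{\xi,u}\le0$, monotone convergence shows that (9) remains true with $g_{\xi,u}$ in place of $g_{\xi,0}$, for some $u=u(\xi)>0$. Finitely many open balls with centers $\xi$ and radii $u(\xi)$ cover $K$. Apply the law of large numbers to the corresponding functions $\log g_{\xi,u}(A)$. With probability tending to one, every $\nu\notin\mathcal D$ has smaller likelihood than $\nu^*\in\mathcal D$. Thus $\tilde\nu$ is the unique global maximizer.

### B.3. Examples

These examples concern the scope of (C1) and are not used in the proof.

*Normal covariates.* The bound on $\partial\log p_\nu$ in (5), integrated from $\beta=0$ to $\beta^*$, gives $1/p_{\nu^*}(a)\le Ce^{CR}$. So (C1) holds for bounded cluster sizes, bounded outcomes and Normal covariates. This includes the simulation design of Barkley et al. (2017), in which the propensity scores are not bounded away from zero.

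*No envelope.* Let $N=2$, $Y_j(a)\equiv1$, $\beta_1^*=0$ and $\sigma^*>0$, and let $L_1,L_2$ be independent $t$ variables on three degrees of freedom. Then (C1) and (C2) hold. However, $p_\nu(1,1)\le\exp(\beta_0+\beta_1L_1+\sigma^2/2)$, and $\mathbb Ee^{-\beta_1L_1}=\infty$ whenever $\beta_1\ne0$. The estimating function for $\mu(\alpha)$ is therefore not integrable at parameter values arbitrarily close to $\theta^*$. The theorem applies although no neighborhood of $\theta^*$ admits an integrable envelope.

*Covariate variance.* If $\beta_1^*=0$, then $A$ is independent of $L$ given $N$, and the score for $\beta_1$ is $\sum_j(A_j-c)L_j$ for some $c\in(0,1)$ depending only on $f(A)$ and $N$. Suppose this score has finite variance. Evaluating it at $A=0$ shows that $\sum_jL_j$ has finite variance. Evaluating it at the vectors with one treated member then shows the same for each $L_j$.
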